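# Identifying Causal Abstractions with Unrestricted Alignment Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal abstraction explains a neural network by aligning its hidden states with the variables of an algorithm. When the alignment map is unrestricted, essentially every network can be aligned with every algorithm for its task. This is the non-linear representation dilemma, and it has been taken to show that causal abstraction needs an assumption about how networks encode information. We show that it can instead be made informative by enlarging the set of interventions. We require one alignment to remain valid while the gains of the neurons writing to a layer, and the biases of those reading from it, are varied. Under a rank condition, every bijection that meets this requirement acts exactly as a linear alignment, and its effect is uniquely determined by the network. The result is stable: an arbitrary alignment with small error in a randomized test yields a linear alignment with small error at the trained weights. We also find how much variation is needed. For a random layer of width $n$, the test with a base input and one source is vacuous with fewer than $2n$ varying gains. With $(2+\alpha)n$ gains, for any fixed $\alpha>0$, every alignment has constant relative error.

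## 1 Introduction

A common way to interpret a neural network is to claim that it implements a simple algorithm. Causal abstraction makes such a claim testable (Beckers and Halpern, 2019; Geiger et al., 2021). An alignment map splits a hidden state into blocks, one for each variable of the algorithm. Exchanging a block between two runs of the network should then have the same effect as exchanging the variable between two runs of the algorithm.

The strength of this test depends on which alignments are allowed. There are three main choices: 1) groups of neurons (Geiger et al., 2021), 2) linear subspaces (Geiger et al., 2024), and 3) arbitrary bijections. The first two assume a form of encoding that the definition does not justify, and that some networks violate (Csordás et al., 2024). The third is vacuous. Sutter et al. (2025) prove that, under mild conditions, it matches any network to any algorithm for the same task. They conclude that an encoding assumption is needed, and leave open how to balance the complexity of an alignment against its accuracy.

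This leads to the question studied here:

*Can causal abstraction distinguish between algorithms when no restriction is placed on the alignment map?*

We show that it can, once the weights vary and the alignment does not.

- We compute the best error that an unrestricted alignment can attain in an interchange test (Section 3). It equals a Bayes risk, which shows exactly when a test can be passed by decoding alone.
- We prove that an alignment which stays valid under changes of gains acts as a linear alignment, with a unique effect on the rest of the network (Section 4). The alignment need not even be measurable.
- We give a closed form for the best error under small changes of gains, and prove a sharp threshold on the number of gains (Section 5). As a consequence, the test separates two algorithms for the same task.
- We prove a quantitative reduction from arbitrary alignments to linear ones (Section 6). In the test used there, nonlinearity of the intervention can only increase its error.

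## 2 Related Work

**Causal Abstraction.** Rubenstein et al. (2017) and Beckers and Halpern (2019) define abstraction relative to a set of interventions. Massidda et al. (2023) extend it to soft interventions, of which a change of gains is an example. Our tests resample inputs as in causal scrubbing (Chan et al., 2022), and compare patched states with natural ones, as Grant et al. (2025) do.

**Limits of Alignment Search.** The closest work is Sutter et al. (2025), whose theorem concerns a fixed network that is injective on a countable input space. Proposition 1 extends their idea of hiding the required answers in unused parts of the hidden space. Linear alignments can also fit spurious pathways (Makelov et al., 2024; Sutter et al., 2026). These results are negative. We know of no earlier uniqueness or stability guarantee for interchange tests that holds over all alignment maps.

**Identifiability from Changing Weights.** For latent linear Gaussian models, Liu et al. (2026) show that a fixed nonlinear map can absorb constant causal weights but not varying ones. Step II of the proof of Theorem 2 uses this principle. Their theorem matches distributions under smooth mixing, whereas ours concerns interventions and arbitrary bijections. Zaghw et al. (2026) study when block-identifiable representations preserve causal abstractions.

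**Related Techniques.** Random gains appear in Gaussian dropout (Srivastava et al., 2014) and in parameter decomposition (Bushnaq et al., 2025). Making a query independent of its input is the idea of instance hiding (Abadi et al., 1989). Our rounding lemma adapts the maximal-determinant argument for Auerbach bases and barycentric spanners (Awerbuch and Kleinberg, 2008).

## 3 Indeterminacies in Causal Abstraction

### 3.1 Relating Networks and Algorithms

Fix a layer of width $n$ to which $M$ components write. With a gain $u_j$ attached to component $j$, the network is

$$h_u(x)=s(x)+C(x)u\in\mathbb R^n,\qquad y=f\big(Rh_u(x)+v\big).\tag{1}$$

The trained network has $u=\mathbf 1$ and $v=0$. In this model:

- Column $j$ of $C(x)$ is the contribution of component $j$. For a neuron with activation $\varphi_j$ and output weights $b_j$, it is $\varphi_j(x)b_j$. Attention heads are also covered.
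- The term $s(x)$ collects contributions that are not varied, such as a skip connection.
- The rest of the network, $f$, reads the layer through a matrix $R$ and a bias $v$. For a residual stream one may take $R=I$.

At this layer the algorithm has $k\ge2$ variables:

$$z_i=A_i(\pi_i(x)),\qquad y=A(z_1,\dots,z_k).$$

Here $\pi_i(x)$ lists the values of the parents of $z_i$, which may be inputs or earlier variables. An edge that skips the layer is represented by a copy variable. We say that *the parents determine the input* if $(\pi_1,\dots,\pi_k)$ is injective.

An *alignment* is a bijection $\tau=(\tau_1,\dots,\tau_k):\mathbb R^n\to Z_1\times\dots\times Z_k$. A block assigned to no variable is merged into the first block. The *interchange operator* of $\tau$ is

$$J_\tau(\xi_1,\dots,\xi_k)=\tau^{-1}\big(\tau_1(\xi_1),\dots,\tau_k(\xi_k)\big).$$

A *linear alignment* $P$ is a family of matrices with $\sum_iP_i=I$ and $P_iP_l=\delta_{il}P_i$. Its operator is $J_P(\xi)=\sum_iP_i\xi_i$.

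An *instance* $\omega=(x;x^1,\dots,x^k)$ consists of a target $x$ and sources $x^i$ with $\pi_i(x^i)=\pi_i(x)$. Whatever its mechanisms are, the algorithm predicts that taking each $z_i$ from $x^i$ reproduces the run on $x$. We stack the source states as

$$\xi_\omega(u)=\big(h_u(x^1),\dots,h_u(x^k)\big)=s_\omega+C_\omega u,\qquad C_\omega\in\mathbb R^{kn\times M}.$$

A *test* is a joint law of $(\omega,u)$. The error of an alignment in a test is

$$\mathcal E(\tau)=\mathbb E\,\big|RJ_\tau(\xi_\omega(u))-Rh_u(x)\big|^2 .$$

Whenever errors are discussed, all spaces are standard Borel, all maps are Borel, and $s$ and $C$ are bounded. Unless stated otherwise, $x$ follows the data distribution, and each $x^i$ is drawn independently from that distribution conditioned on $\pi_i(x^i)=\pi_i(x)$.

### 3.2 Absorption: the Challenge of Identifying Causal Abstractions

An unrestricted alignment can carry out any computation on the source states.

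**Proposition 1.** *Let $\xi=(\xi_1,\dots,\xi_k)$ and $h$ be the source and target states in any test. Assume that they are square integrable, and that almost surely $\xi_1=\dots=\xi_k$ implies $h=\xi_1$. Then*

$$\inf_\tau\mathcal E(\tau)=\mathbb E\,\big|Rh-\mathbb E[Rh\mid\xi]\big|^2 .$$

**Proof sketch.** Each block stores an approximate copy of the whole state. Combinations of inconsistent copies are sent to null sets near the best prediction. See Appendix A.1.

Suppose the weights are fixed, the layer is injective, and the parents determine the input. Then the sources determine the target and the infimum is zero, however the layer computes. The same holds with several gain settings, provided $(x,u)\mapsto h_u(x)$ is injective. An informative test must therefore hide something from the alignment.

### 3.3 Recoding and Unread Directions

Two further indeterminacies are harmless. Composing each $\tau_i$ with a bijection leaves $J_\tau$ unchanged, and changes of $J_\tau$ within $\ker R$ never reach the output. The most that can be identified is therefore $RJ_\tau$.

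## 4 Identifiable Causal Abstractions with Varying Gains

Let $U\subseteq\mathbb R^M$ contain $\mathbf 1$. We call $\tau$ *valid over $U$* if, for every $u\in U$ and every $v$, there are mechanisms $A^{u,v}$ and $A_i^{u,v}$ such that

$$f\Big(RJ_\tau\big(h_u(x^1),\dots,h_u(x^k)\big)+v\Big)=A^{u,v}\Big(A_1^{u,v}(\pi_1(x^1)),\dots,A_k^{u,v}(\pi_k(x^k))\Big)\tag{2}$$

for all inputs $x^1,\dots,x^k$. At $(u,v)=(\mathbf 1,0)$ the mechanisms must be those of the given algorithm, so (2) is the usual requirement of perfect interchange accuracy. Elsewhere the mechanisms and their ranges are arbitrary. Thus a change of weights may alter what each variable computes, but not its parents or where it is stored.

**Theorem 2.** *Suppose the network follows (1). Assume the following:*

*(i) The map $f$ has no nonzero period: $f(\cdot+p)=f$ implies $p=0$.*

*(ii) The bijection $\tau$ is valid over $\mathbb R^M$.*

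*(iii) Either (a) some instance has $\operatorname{rank}C_\omega=kn$, or (b) for each $i$, some instance whose sources other than $x^i$ coincide has $\operatorname{rank}C_\omega=2n$.*

*Then there is a linear alignment $P$ such that*

$$RJ_\tau(\xi)=R\sum_iP_i\xi_i\qquad\text{for all }\xi\in\mathbb R^{kn}.$$

*In particular, $P$ has perfect interchange accuracy for the given algorithm at the trained weights. The matrices $RP_i$ are the same for every valid $\tau$. If $R$ is injective, each $\tau_i(h)$ is a bijective recoding of $P_ih$.*

**Proof sketch.** Varying the bias turns equality of outputs into equality of $RJ_\tau(\xi_\omega(u))$ and $Rh_u(x)$. Varying the gains moves the source states through their whole space while the target moves affinely, so $RJ_\tau$ is linear. The product structure of $\tau$ then supplies the projections. See Appendix A.2.

**Assumptions (i) and (iii).** If the periods of $f$ form a subspace, as for a softmax, then (i) holds after that subspace is removed through $R$. Assumption (iii) is a rank computation on at most $k$ instances. Version (b) is compatible with any $M\ge2n$, whatever the number of variables. A standard transformer MLP has $M=4n$. The condition does require enough neurons to be active on the chosen inputs.

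**Insights.** Validity makes no reference to the coordinates of the hidden state. If a network stores $\Psi(h)$ for a fixed bijection $\Psi$ and behaves as before, then $\tau\circ\Psi^{-1}$ is valid whenever $\tau$ is. Arbitrarily nonlinear storage is therefore accepted. The theorem shows that the variables are linear at the point where they are written.

For continuous inputs, arbitrarily small changes of gains can suffice.

**Corollary 3.** *Assume (i), and let $\tau$ be valid over an open neighborhood of $\mathbf 1$. Suppose $s$ and $C$ are continuous, and some connected set of instances of rank $kn$ has probability one. Then there is a linear alignment $P$ with $RJ_P(\xi_\omega(u))=Rh_u(x)$ for almost every instance and every $u\in\mathbb R^M$.*

The proof is in Appendix A.4.

## 5 Small Changes of Weights and a Sharp Threshold

Exact validity is an idealization. We next ask how well the best alignment can do under random perturbations. In the *plain test*, $u=\mathbf 1+\sigma\varepsilon$, where $\varepsilon\sim N(0,I_M)$ is independent of $\omega$. We denote its error by $\mathcal E_\sigma$. With $C_\omega^+$ the pseudoinverse, define

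$$T_\omega=RC(x)C_\omega^+,\qquad N_\omega=RC(x)(I-C_\omega^+C_\omega),\qquad c_\omega=Rh_{\mathbf 1}(x)-T_\omega\xi_\omega(\mathbf 1).$$

Since $RC(x)=T_\omega C_\omega+N_\omega$, every $u$ satisfies

$$Rh_u(x)=T_\omega\xi_\omega(u)+c_\omega+N_\omega(u-\mathbf 1).\tag{3}$$

**Theorem 4.** *For every law of instances, every $\sigma$ and every alignment,*

$$\mathcal E_\sigma(\tau)\ge\sigma^2\,\mathbb E\|N_\omega\|_F^2 .$$

*If the input set is finite, $h_{\mathbf 1}$ is injective, and the parents determine the input, then*

$$\inf_\tau\mathcal E_\sigma(\tau)=\sigma^2\,\mathbb E\|N_\omega\|_F^2+o(\sigma^2)\qquad(\sigma\to0).$$

Thus a least-squares residual can refute an algorithm for all alignments at once.

To see when the residual is positive, consider a *random layer*. Column $j$ of $C(x)$ is $\tanh(a_j^\top x+t_j)\,b_j$, where all entries of $a_j,t_j,b_j$ are independent standard Gaussians. The term $s$ is arbitrary, so this also covers varying only $M$ of the neurons in a larger layer.

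**Theorem 5.** *Fix a finite input set in $\mathbb R^d$, parents that determine the input, and a law on instances with $k$ distinct sources. Consider a random layer and a matrix $R$ independent of its Gaussian weights.*

*(a) If $M<kn$, then almost surely $\inf_\tau\mathcal E(\tau)=0$ in every test in which $u$, given $\omega$, has a density and finite second moment.*

*(b) Suppose that, with positive probability, the target differs from all sources. For each $\alpha>0$ there is $c>0$ such that, if $M\ge(1+\alpha)kn$, then with probability tending to one as $n\to\infty$,*

$$\mathcal E_\sigma(\tau)\ge c\,\sigma^2M\|R\|_F^2\qquad\text{for all }\sigma\text{ and all }\tau .$$

The variance of $Rh_u(x)$ caused by the gains has expectation at most $\sigma^2M\|R\|_F^2$. Part (b) therefore says that a constant fraction of it is left unexplained. For a base input and one source, $k=2$ and the threshold is $M=2n$.

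**Proof sketch.** Below the threshold, the source states reveal both the instance and the gains, so Proposition 1 applies. Above it, a constant fraction of the gain directions is invisible in the sources, and the target depends on them. Appendices A.5 and A.6 prove both theorems.

**Corollary 6.** *Let $x$ be uniform on $X^4$, for a finite $X\subset\mathbb R$ with $|X|\ge2$, and let the task be $y=x_1+x_2+x_3+x_4$. Let $h$ concatenate independent random layers applied to $(x_1,x_2)$ and to $(x_3,x_4)$, each with width $n$ and $M\ge(2+\alpha)n$ neurons. Take $s=0$, $R=I$, and any $f$ that solves the task. Compare the algorithms with variables*

$$(x_1+x_2,\ x_3+x_4)\qquad\text{and}\qquad(x_1+x_3,\ x_2+x_4).$$

*At fixed weights, both have infimum error zero almost surely. In the plain test, the first has error zero. For the second, with probability tending to one, every alignment has error at least $c\,\sigma^2Mn$, where $c>0$ depends only on $X$ and $\alpha$.*

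**Discussion: Small random changes do not force linearity.** Take $n=1$ and $h_u(x)=u_1x_1+u_2x_2$, with $x$ uniform on a generic finite product set and $\pi_i(x)=x_i$. Then $N_\omega=0$, so nonlinear alignments attain error $o(\sigma^2)$. A linear alignment must give the single coordinate to one variable, and its error stays bounded away from zero. A stable form of Theorem 2 therefore needs a test that also hides the inputs.

## 6 Testing Causal Abstractions with Blinded Gains

**The Blinded Test.** Fix $\sigma,\gamma>0$. Call an instance *good* if $C_\omega C_\omega^\top\succeq\gamma^2I_{kn}$, and let $\delta<1$ be the probability that it is not good. Choose

$$\lambda\ge\sup_\omega\big(|\xi_\omega(\mathbf 1)|^2+\sigma^2\|C_\omega\|^2\big).$$

On a good instance, draw independent $\zeta\sim N(0,\lambda I_{kn})$ and $\varepsilon\sim N(0,I_M)$, and use the gains

$$u=\mathbf 1+C_\omega^+\big(\zeta-\xi_\omega(\mathbf 1)\big)+\sigma(I-C_\omega^+C_\omega)\varepsilon.\tag{4}$$

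The source states are then exactly $\zeta$, so they carry no information about which good instance was drawn. Other instances contribute zero error. Denote the resulting error by $\mathcal E_{\rm b}$, and put

$$\eta=4\delta\|R\|^2H^2(1+\kappa\sqrt k)^2,\qquad H^2=\sup_x\mathbb E|h_{\mathbf 1+\sigma\varepsilon}(x)|^2,\qquad\kappa=\sup_x\|C(x)\|/\gamma .$$

Thus $\eta=0$ when almost every instance is good.

**Theorem 7.** *Let $\bar T$ and $\bar c$ be the means of $T_\omega$ and $c_\omega$ over good instances, and let $L(\xi)=\bar T\xi+\bar c$.*

*(a) Every alignment satisfies*

$$\mathcal E_{\rm b}(\tau)=\mathcal E^*+(1-\delta)\,\mathbb E|RJ_\tau(\zeta)-L(\zeta)|^2,$$

*where $\mathcal E^*=\mathbb E\big[\mathbb 1_{\rm good}\big(\lambda\|T_\omega-\bar T\|_F^2+|c_\omega-\bar c|^2+\sigma^2\|N_\omega\|_F^2\big)\big]$.*

*(b) For every alignment $\tau$,*

$$\inf_{P\ \rm linear}\mathcal E_\sigma(P)\le5k^2(k+1)\big(2\mathcal E_{\rm b}(\tau)+\eta\big).$$

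*(c) Every linear alignment satisfies $\mathcal E_0(P)\le\mathcal E_\sigma(P)$ and $\mathcal E_{\rm b}(P)\le4\lambda(\sigma\gamma)^{-2}\,\mathcal E_\sigma(P)$.*

**Proof sketch.** Because the sources are independent of the instance, the best predictor of the target is the single affine map $L$. Its error transfers to the plain test. The map $L$ need not come from an alignment, and we round it to one using a basis of maximal determinant. See Appendices A.3 and A.7.

**Insights.** Part (a) removes the trade-off between complexity and accuracy, since every departure from one affine map adds to the error. Part (b) turns any successful nonlinear alignment into a linear one, with a factor that depends only on the number of variables. By part (c), this linear alignment also works at the trained weights. If $f$ is a classifier that is constant on the ball of radius $\rho$ around each $Rh_{\mathbf 1}(x)$, Markov's inequality bounds its interchange error rate on test instances by $\mathcal E_0(P)/\rho^2$.

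Good instances require $M\ge kn$. With independent parents, tests with two inputs suffice, and this requirement drops to $M\ge2n$.

**Corollary 8.** *Suppose $\pi_1(x),\dots,\pi_k(x)$ are independent. For each $i$, apply the blinded test, with the same $\sigma$, to the two blocks $\tau_i$ and $(\tau_l)_{l\ne i}$. Let $\mathcal E_{\rm b}^{(i)}(\tau)$ and $\eta_i$ be the resulting quantities. Then, for all $k$ variables jointly,*

$$\inf_{P\ \rm linear}\mathcal E_\sigma(P)\le8k^4\sum_i\big(2\mathcal E_{\rm b}^{(i)}(\tau)+\eta_i\big).$$

**Discussion: Scope.** These tests are stronger than the usual one, and they are relative to the chosen components. A network whose variables appear only through cancellation between neurons can fail when gains are attached to single neurons. Blinded gains can also be large, because $\lambda$ must dominate the squared norm of the source states. Part (c) quantifies this cost. Finally, we identify how the variables are separated and how interventions on them act. As with linear alignment search, a block may retain more information about its parents than the algorithm uses.

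## 7 Conclusion

An unrestricted alignment can pass an interchange test whenever the source states determine the answer. Varying the weights under a fixed alignment removes this possibility. Under a rank condition, exact validity forces a unique linear intervention, and approximate success in the blinded test yields an approximately correct linear alignment. For random layers, the number of gains needed has a sharp threshold. Causal abstraction can therefore distinguish between algorithms without restricting the alignment map. How often trained networks pass these tests is an empirical question that we have not studied.

## Appendix A

### A.1 The Proof of Proposition 1

The lower bound holds because $RJ_\tau(\xi)$ is a function of $\xi$.

For the upper bound, let $\mathcal Q$ be the partition of $\mathbb R^n$ into half-open dyadic cubes of side $2^{-m}$. For $q\in\mathcal Q^k$, let $g_m(q)=\mathbb E[h\mid\xi_i\in q_i\text{ for all }i]$, with value zero if this event is null. Call $q$ *diagonal* if its entries are all equal.

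For each non-diagonal $q$, choose a Cantor set $K_q$ within distance $2^{-m}$ of $g_m(q)$. We require these sets to be pairwise disjoint, and null for Lebesgue measure and for the law of each $\xi_i$. They can be chosen one at a time. The finitely many earlier sets are compact and Lebesgue-null, so they miss some ball inside the permitted region. That ball contains uncountably many disjoint Cantor sets, and all but countably many are null for the given measures. Put $K=\bigcup_qK_q$.

Let $Z_i=\mathcal Q\times[0,1]$. Any two uncountable standard Borel spaces are Borel isomorphic (Kechris, 1995, Theorem 15.6). Hence there is a Borel bijection $\tau$ that maps

- $Q\setminus K$ onto $\{(Q,\dots,Q)\}\times[0,1]^k$ for each $Q\in\mathcal Q$, and
- $K_q$ onto $\{q\}\times[0,1]^k$ for each non-diagonal $q$.

Almost surely no $\xi_i$ lies in $K$. Let $q$ list the cubes of the $\xi_i$.

If $q$ is diagonal, then $J_\tau(\xi)$ lies in the cube of $\xi_1$, so $|J_\tau(\xi)-h|\le|\xi_1-h|+\sqrt n\,2^{-m}$. The diagonal events decrease to $\{\xi_1=\dots=\xi_k\}$, on which $h=\xi_1$. Their contribution tends to zero by dominated convergence.

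Otherwise $|J_\tau(\xi)-g_m(q)|\le2^{-m}$. By martingale convergence, $g_m(q)\to\mathbb E[h\mid\xi]$ in $L^2$. This proves the upper bound. ∎

### A.2 The Proof of Theorem 2

**Step I.** Fix an instance and $u$. The right side of (2) is the same for $(x^1,\dots,x^k)$ as for $(x,\dots,x)$. Since $J_\tau(h,\dots,h)=h$,

$$f\big(RJ_\tau(\xi_\omega(u))+v\big)=f\big(Rh_u(x)+v\big)\qquad\text{for all }v.$$

By (i),

$$RJ_\tau(\xi_\omega(u))=Rh_u(x).\tag{5}$$

**Step II.** We show that

$$RJ_\tau(\xi)=\sum_iT_i\xi_i,\qquad\sum_iT_i=R,\tag{6}$$

with matrices $T_i$ that do not depend on $\tau$.

Under (iii)(a), every $\xi$ equals $\xi_\omega(u)$ for $u=C_\omega^+(\xi-s_\omega)$. By (5), $RJ_\tau$ is affine with linear part $RC(x)C_\omega^+$. The identity $J_\tau(h,\dots,h)=h$ shows that the constant term vanishes and that the blocks sum to $R$.

Under (iii)(b), let $J^{(i)}(h,h')$ take block $i$ from $h$ and all other blocks from $h'$. The same argument, with two sources, gives

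$$RJ^{(i)}(h,h')=T_ih+(R-T_i)h'.$$

The left side depends on $h$ only through $\tau_i(h)$, so $T_ih$ is a function of $\tau_i(h)$. Put $h^0=0$ and $h^i=J^{(i)}(\xi_i,h^{i-1})$. Then $\tau_i(h^{i-1})=\tau_i(0)$, so $T_ih^{i-1}=0$ and $Rh^i=Rh^{i-1}+T_i\xi_i$. Since $h^k=J_\tau(\xi)$, the first identity in (6) follows. Taking equal sources gives the second.

**Step III.** By (6), $T_ih$ is a function of $\tau_i(h)$. Therefore $T_iJ_\tau(\xi)=T_i\xi_i$.

Suppose $\sum_l\theta_l^\top T_l=0$. Apply this row vector to $J_\tau(\xi)$, where only $\xi_i$ is nonzero. We obtain $\theta_i^\top T_i\xi_i=0$ for every $\xi_i$. Hence the row spaces of the $T_i$ form a direct sum.

Choose a basis of each row space and label its vectors by $i$. Extend their union to a basis of $\mathbb R^n$, giving the new vectors label 1. Let $W$ have these vectors as rows. Let $W_i$ be the rows with label $i$, and $V_i$ the corresponding columns of $W^{-1}$. Then

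$$P_i=V_iW_i\tag{7}$$

defines a linear alignment with $W_lP_i=\delta_{li}W_l$. Consequently $T_lP_i=\delta_{li}T_l$ and $RP_i=T_i$, as required.

If $R$ is injective, then $J_\tau=J_P$ and $P_ih$ is a function of $\tau_i(h)$. Conversely, if $P_ih=P_ih'$, then replacing block $i$ of $h$ by that of $h'$ leaves $h$ unchanged. Hence $\tau_i(h)=\tau_i(h')$. ∎

### A.3 Rounding to a Linear Alignment

Work in the plain test and write $h=h_u(x)$. Let $E_i$ denote conditional expectation given $(u,\pi_i(x))$, and let $\|Y\|_2^2=\mathbb E|Y|^2$.

Given $(x,u)$, the source states $\xi_i$ are independent with means $E_ih$. Moreover, $\xi_i-E_ih$ has the law of $h-E_ih$. The error of an affine predictor $\sum_iT_i\xi_i+c$ of $Rh$ is therefore

$$e=\Big\|Rh-c-\sum_iT_iE_ih\Big\|_2^2+\ell(T),\qquad\ell(T):=\sum_i\|(1-E_i)T_ih\|_2^2.\tag{8}$$

**Lemma 9.** *For positive definite $\Lambda_1,\dots,\Lambda_k$, there is a linear alignment with*

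$$\sum_iP_i\Lambda_iP_i^\top\preceq k^2\Lambda,\qquad\Lambda:=\Big(\sum_i\Lambda_i^{-1}\Big)^{-1}.$$

*Proof.* Consider $n\times n$ matrices in which each row $w^\top$ has a label $i$ and satisfies $w^\top\Lambda_iw\le1$. By compactness, some such labelled matrix $W$ maximizes $|\det W|$, and the maximum is positive. Put $V=W^{-1}$ and define $P_i$ by (7).

First, $G_i=W_i\Lambda_iW_i^\top$ is the identity for each label that occurs. Replacing $W_i$ by $G_i^{-1/2}W_i$ is allowed, so maximality gives $\det G_i\ge1$. The diagonal entries of $G_i$ are at most one. The arithmetic-geometric mean inequality for its eigenvalues then forces $G_i=I$. Hence

$$\sum_iP_i\Lambda_iP_i^\top=\sum_iV_iV_i^\top=VV^\top.$$

Next, multiplying $W_l$ on the left by an orthogonal matrix gives another maximizer. So for every unit vector $y$, the vector $V_ly$ is a column of the inverse of a maximizer. Replace the corresponding row by any allowed $w^\top$ with label $i$. This multiplies the determinant by $w^\top V_ly$, which must have absolute value at most one. Maximizing over $w$ gives $|\Lambda_i^{-1/2}V_ly|\le1$.

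For an arbitrary $y=(y_1,\dots,y_k)$, it follows that

$$|\Lambda_i^{-1/2}Vy|\le\sum_l|y_l|\le\sqrt k\,|y|.$$

Squaring and summing over $i$ gives $V^\top\Lambda^{-1}V\preceq k^2I$. Equivalently, $VV^\top\preceq k^2\Lambda$. ∎

**Lemma 10.** *If $\sum_iT_i=R$, then $\inf_P\mathcal E_\sigma(P)\le k^2(k+1)\,\ell(T)$. If $\ell(T)=0$, the infimum is attained.*

*Proof.* Apply (8) to the matrices $RP_i$. The Cauchy–Schwarz inequality gives $\mathcal E_\sigma(P)\le(k+1)\,\ell(RP)$.

Let $S_i$ be the second-moment matrix of $(1-E_i)h$, so that $\ell(T)=\sum_i\operatorname{tr}(T_iS_iT_i^\top)$. Apply Lemma 9 to $\Lambda_i=S_i+\epsilon I$. We have

$$0\preceq\sum_i(T_i-R\Lambda\Lambda_i^{-1})\Lambda_i(T_i-R\Lambda\Lambda_i^{-1})^\top=\sum_iT_i\Lambda_iT_i^\top-R\Lambda R^\top.$$

Thus

$$\ell(RP)\le k^2\operatorname{tr}(R\Lambda R^\top)\le k^2\Big(\ell(T)+\epsilon\sum_i\|T_i\|_F^2\Big).$$

Letting $\epsilon\to0$ proves the bound.

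If $\ell(T)=0$, the rows of $R$ lie in $\sum_i\ker S_i$. Choose a basis of this sum from $\bigcup_i\ker S_i$, labelling each vector by a kernel that contains it. Extend it to a labelled basis of $\mathbb R^n$ and use (7). The rows of $RP_i$ then lie in $\ker S_i$, so $\ell(RP)=0$. ∎

**Lemma 11.** *If an affine predictor has error $e$ in the plain test, then $\inf_P\mathcal E_\sigma(P)\le5k^2(k+1)e$. If $e=0$, the infimum is attained.*

*Proof.* Put $T_0=R-\sum_{i=1}^kT_i$. Then

$$T_0h-c=\Big(Rh-c-\sum_iT_iE_ih\Big)-\sum_i(1-E_i)T_ih.$$

By (8) and Cauchy–Schwarz, $\|T_0h-c\|_2^2\le(k+1)e$. Hence $\|(1-E_i)T_0h\|_2^2\le(k+1)e$ for each $i$. The matrices $T_i'=T_i+T_0/k$ sum to $R$, and

$$\ell(T')\le2e+\frac{2(k+1)}k\,e\le5e.$$

Now apply Lemma 10. ∎

### A.4 The Proof of Corollary 3

Let $U$ be the neighborhood and $\Omega_0$ the connected set. Equation (5) holds for $u\in U$.

For $\omega\in\Omega_0$, substitute $u=\mathbf 1+C_\omega^+(\xi-\xi_\omega(\mathbf 1))$. This shows that $RJ_\tau$ agrees with $L_\omega(\xi)=T_\omega\xi+c_\omega$ on an open neighborhood of $\xi_\omega(\mathbf 1)$. Varying $u-\mathbf 1$ in $\ker C_\omega$ leaves the sources fixed, so (3) and (5) also give $N_\omega=0$.

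If $\omega'\in\Omega_0$ is close to $\omega$, then by continuity $\xi_{\omega'}(\mathbf 1)$ lies in this neighborhood. The affine maps $L_\omega$ and $L_{\omega'}$ then agree on a nonempty open set, so they are equal. By connectedness, $L_\omega$ is a single map on $\Omega_0$. By (3), it has error zero in the plain test.

Lemma 11, with any $\sigma>0$, gives a linear alignment of error zero. Its residual is affine in $u$, so for almost every instance it vanishes for all $u$. ∎

### A.5 The Proof of Theorem 4

The row spaces of $C_\omega$ and $N_\omega$ are orthogonal. Given $\omega$, the Gaussian vector $N_\omega\varepsilon$ is therefore centered and independent of the source states. By (3), even a predictor that knows $\omega$ has error at least $\sigma^2\mathbb E\|N_\omega\|_F^2$.

Under the additional assumptions, the finitely many points $\xi_\omega(\mathbf 1)$ are distinct. Given $\xi$, let $\hat\omega$ correspond to the nearest one, and predict $T_{\hat\omega}\xi+c_{\hat\omega}$. The event $\hat\omega\ne\omega$ has probability $O(e^{-a/\sigma^2})$ for some $a>0$. Fourth moments are bounded, so this event contributes $o(\sigma^2)$. On its complement the residual is $\sigma N_\omega\varepsilon$.

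It remains to check the hypothesis of Proposition 1. If all source inputs coincide, they equal the target, because the parents determine the input. If two differ, the difference of their states is a possibly degenerate Gaussian with nonzero mean. It vanishes with probability zero. ∎

### A.6 The Proofs of Theorem 5 and Corollary 6

**Step I: general position.** For distinct inputs $y_1,\dots,y_r$, let $\Phi=(\tanh(a^\top y_i+t))_{i\le r}$. Almost surely the numbers $p_i=a^\top y_i$ are distinct. The functions $t\mapsto\tanh(p_i+t)$ then have disjoint sets of complex poles, so they are linearly independent. A nontrivial combination is analytic and has only countably many real zeros. Hence $\Phi$ gives zero mass to every hyperplane through the origin. The same holds for $\Phi\otimes b$, where $b$ is an independent standard Gaussian vector.

**Step II: part (a).** The columns of $C_\omega$ are independent copies of such a vector $\Phi\otimes b\in\mathbb R^{kn}$. Since $M<kn$, the matrix has full column rank almost surely.

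Let $\omega'\ne\omega$. The sources determine the target, so $x^i\ne x'^i$ for some $i$. Fix $l\ne i$, write $p_i=a_1^\top x^i$ and $p_i'=a_1^\top x'^i$, and consider

$$\tanh(p_i+t)\tanh(p_l'+t)-\tanh(p_l+t)\tanh(p_i'+t).$$

For almost every $a_1$, this analytic function is nonzero at $t=-p_i$. Hence the first columns of $C_\omega$ and $C_{\omega'}$ are almost surely linearly independent. Add the other $M-1$ columns of $C_\omega$ one at a time. By Step I and $M+1\le kn$, the resulting $M+1$ vectors are linearly independent. Thus the two column spaces differ.

The ranges of the maps $\xi_\omega$ are therefore distinct affine subspaces of dimension $M$. Since $u$ has a density, the source states almost surely lie in only one of them. They determine $\omega$, then $u$, and then the target state. They are almost surely not all equal, because $C(x^1)\ne C(x^2)$. Proposition 1 gives (a).

**Step III: part (b).** Fix an instance of positive probability in which $x^0=x,x^1,\dots,x^k$ are distinct. First let $R$ be one unit row vector. By rotational invariance, we may take it to be the first coordinate vector.

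Let $\beta\in\mathbb R^M$ collect the first coordinates of the $b_j$. Let $D_i$ be the diagonal matrix of activations on $x^i$, and let $\Phi_j\in[-1,1]^{k+1}$ list the activations of neuron $j$. The row space of $C_\omega$ is spanned by $D_1\beta,\dots,D_k\beta$ and by $k(n-1)$ rows that do not involve $\beta$. Let $Q$ be the orthogonal projection onto the orthogonal complement of the latter rows. Then

$$\|N_\omega\|_F^2=\min_{\theta\in\mathbb R^k}\Big|Q\Big(D_0\beta-\sum_{i=1}^k\theta_iD_i\beta\Big)\Big|^2\ge\lambda_{\min}(G),\qquad G_{il}=\beta^\top D_iQD_l\beta,$$

where $0\le i,l\le k$. Conditionally on everything except $\beta$,

$$\mathbb E_\beta G=\sum_jQ_{jj}\Phi_j\Phi_j^\top,\qquad\operatorname{Var}_\beta(G_{il})\le2\|D_iQD_l\|_F^2\le2M.$$

Put $\rho=\alpha/(1+\alpha)$. Then $0\le Q_{jj}\le1$ and $\sum_jQ_{jj}\ge M-kn\ge\rho M$.

There is $r>0$ such that $\Pr(|\theta^\top\Phi_1|\le r)\le\rho/4$ for all unit $\theta\in\mathbb R^{k+1}$. Otherwise a convergent sequence of unit vectors would give a hyperplane of mass at least $\rho/4$, contrary to Step I.

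Slabs in $\mathbb R^{k+1}$ have finite VC dimension, so their empirical frequencies converge uniformly (Vapnik and Chervonenkis, 1971). With probability tending to one, every unit $\theta$ therefore has $|\theta^\top\Phi_j|\le r$ for at most $\rho M/2$ indices. On this event, $\mathbb E_\beta G\succeq(r^2\rho M/2)I$. Chebyshev's inequality now gives $\lambda_{\min}(G)\ge r^2\rho M/4$ with probability $1-o(1)$.

For general $R$, apply this bound to each row. By Markov's inequality, with probability $1-o(1)$ the rows for which it fails carry at most half of $\|R\|_F^2$. Hence

$$\|N_\omega\|_F^2\ge r^2\rho M\|R\|_F^2/8.$$

Multiplying by the probability of the instance and applying Theorem 4 proves (b). ∎

**Corollary 6.** The map $h_{\mathbf 1}$ is almost surely injective. Hence a suitable $f$ exists, and Proposition 1 gives the claim at fixed weights. The two coordinate projections have error zero for the first algorithm, for every $u$.

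For the second algorithm, the first half of the layer sees $(x_1,x_2)$ on the target, and $(x_1,x_2')$ and $(x_1',x_2)$ on the sources. These three points are distinct with positive probability. The two halves have separate gains, so $\|N_\omega\|_F^2$ is the sum of their residuals. Step III applies to the first half, and Theorem 4 finishes the proof. ∎

### A.7 The Proof of Theorem 7

**Step I.** On a good instance, $C_\omega C_\omega^+=I$ and $N_\omega C_\omega^+=0$. Equations (3) and (4) give

$$\xi_\omega(u)=\zeta,\qquad Rh_u(x)=T_\omega\zeta+c_\omega+\sigma N_\omega\varepsilon.$$

Conditionally on the instance being good, $\omega$, $\zeta$ and $\varepsilon$ are independent. The conditional mean of $Rh_u(x)$ given $\zeta$ is therefore $L(\zeta)$. The Pythagorean identity gives (a).

**Step II.** We evaluate $L$ in the plain test. Put $\Delta=T_\omega-\bar T$. By (3), its error on a good instance is

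$$|\Delta\xi_\omega(\mathbf 1)+c_\omega-\bar c|^2+\sigma^2\|\Delta C_\omega\|_F^2+\sigma^2\|N_\omega\|_F^2.$$

By the choice of $\lambda$, this is at most

$$2\big(\lambda\|\Delta\|_F^2+|c_\omega-\bar c|^2+\sigma^2\|N_\omega\|_F^2\big).$$

Good instances therefore contribute at most $2\mathcal E^*$.

Averaging over good instances gives $\|\bar T\|\le\kappa\|R\|$ and $|\bar c|\le\|R\|H(1+\kappa\sqrt k)$. On any instance, the root mean square error of $L$ is thus at most $2\|R\|H(1+\kappa\sqrt k)$. So the remaining instances contribute at most $\eta$.

The plain error of $L$ is therefore at most $2\mathcal E^*+\eta\le2\mathcal E_{\rm b}(\tau)+\eta$. Lemma 11 gives (b).

**Step III.** For a linear alignment and a fixed instance, the residual has the form $r_0+D(u-\mathbf 1)$. Its plain error is $|r_0|^2+\sigma^2\|D\|_F^2$, which proves the first inequality in (c).

Under (4), the second-moment matrix of $u-\mathbf 1$ is

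$$C_\omega^+\big(\lambda I+\xi_\omega(\mathbf 1)\xi_\omega(\mathbf 1)^\top\big)(C_\omega^+)^\top+\sigma^2(I-C_\omega^+C_\omega).$$

The two terms act on orthogonal subspaces, and $\lambda\ge\sigma^2\gamma^2$. The matrix therefore has norm at most $2\lambda/\gamma^2$. The blinded error on this instance is at most $2|r_0|^2+4\lambda\gamma^{-2}\|D\|_F^2$, which proves the second inequality. ∎

### A.8 The Proof of Corollary 8

Let $E_{-i}$ denote conditional expectation given $u$ and $(\pi_l(x))_{l\ne i}$. By Step II of Appendix A.7, the $i$th two-block problem has an affine predictor $T_i\xi+\tilde T_i\xi'+c_i$ with plain error $e_i\le2\mathcal E_{\rm b}^{(i)}(\tau)+\eta_i$. Put $e=\sum_ie_i$.

Equation (8) for this problem gives

$$\|(1-E_i)T_ih\|_2^2\le e_i,\qquad\|(R-T_i)h-c_i-\tilde T_iE_{-i}h\|_2^2\le2e_i.$$

The second bound implies $\|(1-E_{-i})(R-T_i)h\|_2^2\le2e_i$. For $l\ne i$, the first implies $\|(1-E_{-i})T_lh\|_2^2\le e_l$. With $T_0=R-\sum_{l=1}^kT_l$, Cauchy–Schwarz gives

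$$\|(1-E_{-i})T_0h\|_2^2\le2ke.$$

By independence, the $E_{-i}$ are commuting orthogonal projections whose product is $\mathbb E[\,\cdot\mid u]$. Hence

$$\|T_0h-\mathbb E[T_0h\mid u]\|_2^2\le\sum_i\|(1-E_{-i})T_0h\|_2^2\le2k^2e.$$

The same bound then holds for each $\|(1-E_i)T_0h\|_2^2$. The matrices $T_i'=T_i+T_0/k$ sum to $R$ and satisfy $\ell(T')\le(2+4k)e$. Lemma 10 gives

$$\inf_P\mathcal E_\sigma(P)\le k^2(k+1)(4k+2)\,e\le8k^4e.\qquad∎$$

## References

M. Abadi, J. Feigenbaum, and J. Kilian. On hiding information from an oracle. *Journal of Computer and System Sciences*, 1989.

B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 2008.

S. Beckers and J. Halpern. Abstracting causal models. *AAAI*, 2019.

L. Bushnaq, D. Braun, and L. Sharkey. Stochastic parameter decomposition. Preprint, 2025.

L. Chan et al. Causal scrubbing: a method for rigorously testing interpretability hypotheses. *AI Alignment Forum*, 2022.

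R. Csordás, C. Potts, C. Manning, and A. Geiger. Recurrent neural networks learn to store and generate sequences using non-linear representations. *BlackboxNLP*, 2024.

A. Geiger, H. Lu, T. Icard, and C. Potts. Causal abstractions of neural networks. *NeurIPS*, 2021.

A. Geiger, Z. Wu, C. Potts, T. Icard, and N. Goodman. Finding alignments between interpretable causal variables and distributed neural representations. *CLeaR*, 2024.

S. Grant et al. Addressing divergent representations from causal interventions on neural networks. Preprint, 2025.

A. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.

Y. Liu, Z. Zhang, D. Gong, M. Gong, B. Huang, A. van den Hengel, K. Zhang, and J. Q. Shi. Identifying weight-variant latent causal models. *Journal of Machine Learning Research*, 27, 2026.

A. Makelov et al. Is this the subspace you are looking for? An interpretability illusion for subspace activation patching. *ICLR*, 2024.

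R. Massidda, A. Geiger, T. Icard, and D. Bacciu. Causal abstraction with soft interventions. *CLeaR*, 2023.

P. Rubenstein et al. Causal consistency of structural equation models. *UAI*, 2017.

N. Srivastava et al. Dropout: a simple way to prevent neural networks from overfitting. *Journal of Machine Learning Research*, 2014.

D. Sutter, J. Minder, T. Hofmann, and T. Pimentel. The non-linear representation dilemma: is causal abstraction enough for mechanistic interpretability? *NeurIPS*, 2025.

D. Sutter et al. Parasite features: causal abstraction through spurious pathways. arXiv:2611.26711, 2026.

V. Vapnik and A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 1971.

K. Zaghw, W. Brendel, and P. Reizinger. When do learned blocks preserve causal meaning? Block identifiability and constructive causal abstractions. arXiv:2610.18155, 2026.
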